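\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\gR}{\mathfrak R}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\Tr}{T_{\mathrm{ret}}}
\newcommand{\Tc}{T_{\mathrm{con}}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}
\newcounter{ss}[section]
\newcommand{\ssun}[1]{\par\medskip\noindent\stepcounter{ss}%
\textbf{\arabic{section}.\arabic{ss}~~#1.}\ }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Lower bounds for the time of controllability\\
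on nilpotent Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x\neq0$ be a homogeneous Lie polynomial of degree $k\geq2$ in $r$
letters. On the free nilpotent group of rank $n>r$ and step $d\geq k$,
consider the left invariant system with drift $x$ and horizontal controls of
norm at most one. We prove that the time needed to attain a neighborhood of
the identity lies between $an^s$ and $A^{s+1}n^s$, where
$s=\lfloor(d-k)/2\rfloor$ and $a,A>0$ depend only on $x$. In the two top
layers of a graded group, Gichev estimated the return time by the
Carnot--Carath\'eodory norm of the drift with an absolute constant. We show
that for $2\leq k\leq d-2$ no constant independent of the rank exists. For
the free group of rank two and the drift $[X_1,X_2]$ we prove an isoperimetric
inequality whose constant is exponential in the step.
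\end{abstract}

\section{Introduction}
Let $N$ be a simply connected nilpotent Lie group whose Lie algebra
$\cN=\cN_1\oplus\dots\oplus\cN_d$ is graded and is generated by the euclidean
space $\cN_1$ of dimension $n$. We call $n$ the {\it rank} and $d$ the
{\it step}. Fix a nonzero $x\in\cN_k$, where $k\geq2$, and consider the system
\begin{equation}\label{sys}
g'=g\,(x+u),\qquad u(t)\in\cN_1,\quad |u(t)|\leq\ep,\quad g(0)=e.
\end{equation}
The drift $x$ lies in $[\cN,\cN]$, so it can be compensated however small
$\ep$ is. This is the phenomenon behind the controllability criterion of
Hilgert, Hofmann, and Lawson \cite{HHL}. We ask how long the compensation
takes. By homogeneity the answer is a constant times $\ep^{-k/(k-1)}$, and the
problem is to find the constant.

Let $\ka(x)$ be the Carnot--Carath\'eodory distance from $e$ to $\exp x$ and
$B(x,\ep)$ be the ball with center $\exp x$. For $k=d$ and $k=d-1$, Gichev
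\cite[Lemma~1, Corollary~2, Theorem~2]{Gi} proved that
\begin{equation}\label{gich}
l>Q\left(\frac{\ka(x)}{\ep}\right)^{\frac k{k-1}}
\quad\Longrightarrow\quad e\in B(x,\ep)^l .
\end{equation}
In a graded group his argument gives an absolute constant $Q$. For $k=d$ he
also showed that such products cover a ball around $e$, and deduced that
certain attainable sets are halfspaces.

We show that the absolute constant is peculiar to these two layers. Put
\begin{equation}\label{s}
s=\left\lfloor\frac{d-k}2\right\rfloor ,
\end{equation}
so that \cite{Gi} treats the case $s=0$. For a fixed Lie polynomial $x$ in a
free nilpotent group with at least one generator not occurring in $x$, the time
needed to attain a neighborhood of $e$ has order $n^s$. The upper and lower
bounds differ by a factor exponential in $s$ and independent of $n$
(Theorem~1). For fixed $k$ and $d$, a constant in (\ref{gich}) which serves
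all graded groups of rank $n$ must also grow at least as $n^s$ (Theorem~2).
In the free group of rank two, the return time for the drift $[X_1,X_2]$ grows
exponentially with the step (Theorem~3). As a consequence, we obtain Lorentzian
cones whose attainable sets contain a translate of a halfspace, but only an
exponentially distant one.

The obstruction comes from the brackets $[y,[y,x]]$, which are well known in
the theory of small time controllability \cite{Su1,Su2,AG}; for recent
results see \cite{BM,BP}. Closest to our arguments is the paper of Agrachev
\cite{Ag}, which describes the directions available to the free system by the
convex hull of an adjoint orbit and relates this hull to nonnegative quadratic
forms. These works concern the question of which brackets have to be
compensated. In (\ref{sys}) all of them can be, and we measure the time this
takes. We know of no earlier lower bound for this time which grows with the
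rank or the step.

Our lower bounds test the system on squares of polynomials of half the
available degree, as in the bound for designs in \cite{DGS}, and compare the
result with the singular values of the integration operator. The proof of
Theorem~3 extends Hurwitz's proof of the isoperimetric inequality; a count of
harmonics is also used in \cite{Ba} to bound the duration of robust quantum
controls. For the upper bound we follow Sussmann's plan \cite{Su2} of finding
a special interior point of the attainable set of a free system. We construct
it by iterating the convexification of \cite{Ag} along a Lazard elimination,
and show that few Lie monomials are needed to write it down.

\section{Preliminaries and statement of the results}
\ssun{Graded groups}
The dilation $\de_\la$, $\la\in\R$, multiplies $\cN_i$ by $\la^i$. It acts on
$N$ too, and is an automorphism if $\la\neq0$. A curve is {\it horizontal} if
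its left invariant velocity lies in $\cN_1$. Let $\ka(g)$ be the least length
of a horizontal curve from $e$ to $g$, and $\ka(x)=\ka(\exp x)$. The function
$\ka$ is continuous, symmetric and subadditive, its sublevel sets are compact,
and $\ka(\de_\la g)=|\la|\ka(g)$.

\ssun{The return time and the time of controllability}
A {\it trajectory} is a solution of (\ref{sys}) with a measurable control;
$\ep=1$ unless otherwise stated. It is {\it closed} if it has positive duration
and ends at $e$. Let $\gR_\ep(T)$ be the set of endpoints of trajectories of
duration at most $T$. Then, for $\la>0$,
\begin{equation}\label{scal}
\gR_\ep(T)\gR_\ep(T')\subseteq\gR_\ep(T+T'),\qquad
\de_\la\gR_\ep(T)=\gR_{\la^{1-k}\ep}(\la^kT).
\end{equation}
Let $\Tr(x)$ be the infimum of the durations of closed trajectories, and
$$\Tc(x)=\inf\{T:\ e\in\Int\gR_1(T)\}.$$
A trajectory ending at $\exp(-tx)$ can be closed in time $t$, hence
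$\Tr\leq\Tc$. By (\ref{scal}), for general $\ep$ both times are multiplied by
$\ep^{-k/(k-1)}$. Both times and $\ka(x)^{k/(k-1)}$ are positively homogeneous
in $x$ of degree $1/(k-1)$.

\ssun{Two standard facts}
The first is Krener's theorem \cite{Kr}. Suppose that the admissible velocities
of a left invariant system generate the Lie algebra, of dimension $D$. Then for
each $T>0$ there are admissible $v_1,\dots,v_D$ such that
\begin{equation}\label{kren}
(t_1,\dots,t_D)\mapsto\exp(t_1v_1)\cdots\exp(t_Dv_D)
\end{equation}
is a local diffeomorphism at some point with $t_i>0$, $\sum t_i<T$. In
particular, $\Int\gR_\ep(T)\neq\varnothing$. The second is that the endpoint
of the solution of $g'=gv$, $g(0)=e$, is continuous along weakly convergent
sequences of controls $v\in L^2([0,T],\cN)$.

\ssun{Polynomials on free groups}
Let $N_{n,d}$ be the free nilpotent group of step $d$ with orthonormal
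generators $X_1,\dots,X_n$. We realize it in the free associative algebra on
these letters, modulo words of length greater than $d$. Let $S_w(g)$ be the
coefficient of the word $w$ in $g$. For $m\leq d$, let $\cP_m$ be the span of
the functions $S_w$ with $|w|\leq m$. These functions are linearly independent.
If $|v|+|w|\leq d$, then $S_vS_w$ is the sum of the functions corresponding to
the shuffles of $v$ and $w$ (see \cite{Re}).

Elements of $\cN$ act on functions as left invariant vector fields. A word
acts as the composition of its letters, the last letter first. Define linear
maps $J_i:\cP_{d-1}\to\cP_d$ by $J_iS_w=S_{wX_i}$. Then
\begin{equation}\label{J}
X_iJ_if=f,\qquad X_lJ_if=0\quad(l\neq i),\qquad (J_if)(e)=0.
\end{equation}
Hence a subspace of $\cP_m$ which is invariant under all $X_i$ and consists of
functions vanishing at $e$ is zero.

\ssun{Statement of the main results}
Throughout, $2\leq k\leq d$ and $s$ is defined by (\ref{s}).

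\begin{theorem}
Let $x\neq0$ be a homogeneous Lie polynomial of degree $k$ in
$X_1,\dots,X_r$. There are $a,A>0$, depending only on $x$, such that in
$N_{n,d}$, for all $n>r$ and $d\geq k$,
\begin{equation}\label{main}
a\,n^s\leq\Tc(x)\leq A^{s+1}n^s .
\end{equation}
If $n\geq r+2$, then also
\begin{equation}\label{main2}
a\left\lfloor\frac{n-r}2\right\rfloor^s\leq
\limsup_{y\to x,\ y\in\cN_k}\Tr(y)\leq A^{s+1}n^s .
\end{equation}
\end{theorem}

The perturbation in (\ref{main2}) is necessary, because $\Tr(x)$ itself is the
same for all $n\geq r$.

Let $Q(n,k,d)$ be the supremum of $\Tr(x)/\ka(x)^{k/(k-1)}$ over all graded
groups of step $d$ and rank at most $n$, and all nonzero $x\in\cN_k$.

\begin{theorem}
If $k\geq d-1$, then $Q(n,k,d)\leq2$. For all $2\leq k\leq d$ and $n\geq4$,
\begin{equation}\label{Q}
4^{-k-1}\left(\lfloor n/2\rfloor-1\right)^s\leq Q(n,k,d)\leq
2^{19}(4n)^{5(d-k)} .
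\end{equation}
If (\ref{gich}) holds with one constant $Q$ for all these groups, all these
$x$ and all $\ep>0$, then $Q\geq Q(n,k,d)$. In particular, for $k\leq d-2$ it
cannot hold with a constant depending only on $k$ and $d$.
\end{theorem}

\begin{theorem}
Let $x=[X_1,X_2]$ in $N_{2,d}$, $d\geq2$. Every closed solution of
$g'=g(x+u)$ with $u\in L^2([0,T],\cN_1)$, $T>0$, satisfies
$$\int_0^T|u|^2\,dt\geq2\pi\cdot2^{\lfloor d/2\rfloor}.$$
In particular, $\Tr(x)\geq2\pi\cdot2^{\lfloor d/2\rfloor}$.
\end{theorem}

For $d=2$ this is the classical isoperimetric inequality, with the sharp
constant. We do not determine the best $A$ in (\ref{main}), the exact power of
$n$ in (\ref{Q}), or the growth in $d$ for general $x$ when $n=r$.

\section{Quantitative obstructions to the controllability}
In the first three lemmas the group is $N_{n,d}$ and $x$ is as in Theorem~1.
Since $k\geq2$, the coefficients of the words in $x$ have zero sum. Fix a word
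$X_{i_1}\cdots X_{i_k}$ whose coefficient $c$ is positive. The drift will be
$x+x'$, where $x'\in\cN_k$ is a Lie polynomial in $X_{r+1},\dots,X_n$, possibly
zero.

Let $H\subseteq\cP_s$ be a subspace annihilated by $X_1,\dots,X_r$. For
$h\in H$ put
$$f_0=h,\qquad f_l=J_{i_l}f_{l-1}\quad(1\leq l<k),\qquad
F_h=J_{i_k}(hf_{k-1}).$$
This makes sense because $2s+k\leq d$. By (\ref{J}), $x'$ annihilates
$f_1,\dots,f_{k-1}$ and $F_h$. A word of length $k$ in $X_1,\dots,X_r$
annihilates every $f_l$. It takes $F_h$ to $h^2$ if it is the chosen word, and
to zero otherwise. Hence along a trajectory with $u=\sum u_iX_i$,
$$f_l'=u_{i_l}f_{l-1}\quad(1\leq l<k),\qquad
F_h'=ch^2+u_{i_k}hf_{k-1}.$$
Regard $h$ as the element $h(g(t))$ of $L^2[0,T]$. Let $V$ be the operator of
integration from $0$ to $t$, and $U_i$ the multiplication by $u_i$. Then
\begin{equation}\label{form}
F_h(g(T))=c\|h\|^2+\langle Kh,h\rangle,\qquad
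K=U_{i_k}VU_{i_{k-1}}\cdots VU_{i_1}.
\end{equation}

\begin{lemma}\label{count}
Suppose that no nonzero $h\in H$ vanishes identically on a trajectory of
duration $T>0$, and that $F_h(g(T))\leq0$ for all $h\in H$. Then
$T\geq c^{1/(k-1)}\dim H$.
\end{lemma}
\begin{proof}
Put $M=\dim H$. By (\ref{form}), $\|Kh\|\geq c\|h\|$ on an $M$-dimensional
subspace of $L^2[0,T]$. Since $\|U_i\|\leq1$, the exterior powers satisfy
$$c^M\leq\|\Lambda^MK\|\leq\|\Lambda^MV\|^{k-1}.$$
The singular values of $V$ are $2T/((2i-1)\pi)$, $i\geq1$, and
$\|\Lambda^MV\|$ is the product of the first $M$ of them. By concavity,
$$\sum_{i=1}^M\log(2i-1)\geq\frac12\int_0^{2M}\log t\,dt
=M(\log2M-1)\geq M\log\frac{2M}\pi .$$
Thus $\|\Lambda^MV\|\leq(T/M)^M$, and $c\leq(T/M)^{k-1}$.
\end{proof}

\begin{lemma}\label{lowcon}
If $n>r$, then $\Tc(x)\geq c^{1/(k-1)}n^s/(r+1)$.
\end{lemma}
\begin{proof}
Take $x'=0$. Let $H$ be spanned by $1$ and those $S_w$, $|w|\leq s$, for which
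$w$ ends with one of $X_{r+1},\dots,X_n$. Then
$\dim H\geq(n-r)n^{s-1}\geq n^s/(r+1)$.

We first find a point $p$ such that
\begin{equation}\label{neg}
F_h(p)<0\quad\text{for all nonzero }h\in H.
\end{equation}
Start with a short trajectory for the opposite drift $-x$. If a nonzero
$h\in H$ vanishes on it, then by Krener's theorem an arbitrarily short
prolongation reaches a point where $h\neq0$. After at most $\dim H$
prolongations we get a trajectory on which no nonzero $h\in H$ vanishes and
whose duration satisfies $T^{k-1}<c$. For it, (\ref{form}) holds with $-c$ in
place of $c$, and $\|K\|\leq T^{k-1}<c$. So its endpoint satisfies
(\ref{neg}).

The space $H$ is invariant under dilations, and
$F_h\circ\de_\la=\la^kF_{h\circ\de_\la}$. Hence (\ref{neg}) holds at all points
$\de_\la p$, $\la>0$, and these tend to $e$ as $\la\to0$. Consider a trajectory
with drift $x$ which ends at one of them. By (\ref{form}) and (\ref{neg}), no
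nonzero $h\in H$ vanishes on it. Therefore Lemma~\ref{count} applies.
\end{proof}

For closed trajectories, the first hypothesis of Lemma~\ref{count} has to be
forced by the drift. Let $m\geq1$ and $n\geq r+2m$. Put $Y_l=X_{r+l}$ and
$W_l=X_{r+m+l}$ for $l=1,\dots,m$, and
$$x_\theta=x+\theta\sum_{l=1}^m(\ad W_l)^{k-1}Y_l .$$
Let $\overline N$ be the graded quotient of $N_{n,d}$ by the ideal spanned by
the Lie monomials with more than $k$ occurrences of letters from
$\{X_1,\dots,X_r\}$.

\begin{lemma}\label{lowret}
If $\theta\neq0$, then $\Tr(x_\theta)\geq c^{1/(k-1)}m^s$, both in
$\overline N$ and in $N_{n,d}$.
\end{lemma}
\begin{proof}
Consider a trajectory in $N_{n,d}$ whose projection to $\overline N$ is closed.
Then $S_w(g(T))=0$ for every nonempty word $w$ with at most $k$ letters from
$\{X_1,\dots,X_r\}$. Let $H$ be spanned by the $S_w$, where $w$ is a word of
length at most $s$ in $Y_1,\dots,Y_m$. Then $\dim H\geq m^s$. By the shuffle
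formula, $F_h(g(T))=0$ for $h\in H$.

Suppose that $s\geq1$ and that $h\in H$ vanishes on the trajectory. Fix $l$
and put
$$G_0=h\cdot Y_lh,\qquad G_i=J_{r+m+l}\,G_{i-1}\quad(1\leq i<k).$$
The words of $x_\theta$ which end with $W_l$ have the form
$W_l^bY_lW_l^{k-1-b}$. Since $W_l$ annihilates $G_0$ and $Y_lG_0$, it follows
from (\ref{J}) that
$$x_\theta G_i=0\quad(1\leq i<k-1),\qquad
x_\theta G_{k-1}=(-1)^{k-1}\theta\,Y_lG_0 .$$
By induction, $G_0,\dots,G_{k-2}$ vanish on the trajectory. On it we also have
$Y_lG_0=(Y_lh)^2$. Hence
$$0=G_{k-1}(g(T))=(-1)^{k-1}\theta\int_0^T(Y_lh)^2\,dt .$$
So the subspace of those $h\in H$ which vanish on the trajectory is invariant
under all $Y_l$. The other generators annihilate it. By Subsection~2.4 it is
zero; for $s=0$ this is obvious. It remains to apply Lemma~\ref{count}.
\end{proof}

The next lemma transfers these bounds to products of balls.

\begin{lemma}\label{discr}
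Let $N$ be a graded group and $0\neq x\in\cN_k$. If (\ref{gich}) holds for all
$\ep>0$ and all positive integers $l$, then $\Tr(x)\leq Q\ka(x)^{k/(k-1)}$.
\end{lemma}
\begin{proof}
Fix $T>Q\ka(x)^{k/(k-1)}$. Given $l$, put $t=T/l$ and $\ep=t^{(k-1)/k}$. Then
$e\in B(x,\ep)^l$. Applying $\de_{t^{1/k}}$, we get
$$e=\exp(tx)y_1\cdots\exp(tx)y_l,\qquad\ka(y_i)\leq t.$$
Divide $[0,T]$ into $l$ equal intervals. The above equality gives a closed
curve whose velocity is $2x$ on the first half of each interval, and is
horizontal of norm at most $2$ on the second half. As $l\to\infty$, a
subsequence of these velocities converges weakly to some $x+u$ with
$u\in\cN_1$, $|u|\leq1$. The corresponding trajectory is closed.
\end{proof}

\section{Upper bounds for the time of controllability}
We begin with a rough estimate which holds in every graded group.

\begin{lemma}\label{rough}
Let $N$ be graded, of step $d$ and rank at most $n$. For
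$0\neq x\in\cN_k$,
$$\Tc(x)\leq2^{19}(4n)^{5(d-k)}\ka(x)^{\frac k{k-1}} .$$
\end{lemma}
\begin{proof}
We may assume that $\ka(x)=1$. Put $j=d-k$. The ideal $\cI$ generated by $x$
has dimension $D\leq1+n+\dots+n^j\leq2n^j$. It is spanned by the vectors
$\pm\Ad_gx$ with $\ka(g)\leq1$. Let $\|\cdot\|$ be the norm on $\cI$ whose unit
ball is their convex hull. Choose a basis $\xi_i=\Ad_{g_i}x$, $\ka(g_i)\leq1$,
whose determinant has the greatest absolute value. By Cramer's rule, the
coordinates of any $\xi\in\cI$ in this basis do not exceed $\|\xi\|$ in
absolute value.

We claim that, with $B=16^j$,
\begin{equation}\label{cheb}
\|\Ad_gx\|\leq(2R)^j\quad\text{if }\ka(g)\leq R,\ R\geq1;\qquad
\|[\xi,\eta]\|\leq B\|\xi\|\,\|\eta\| .
\end{equation}
The polynomial $\la\mapsto\Ad_{\de_{\la/R}g}x$ has degree at most $j$ and norm
at most $1$ on $[-1,1]$. Chebyshev's estimate for its value at $\la=R$ gives
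the first inequality. If $\ka(g),\ka(h)\leq1$, then the polynomial
$t\mapsto\Ad_{g\exp(tx)g^{-1}h}x$ has degree at most $j$ and norm at most $8^j$
on $[-1,1]$. Its derivative at zero is $[\Ad_gx,\Ad_hx]$. By Bernstein's
inequality this vector has norm at most $j8^j\leq B$, which proves
(\ref{cheb}).

Next, suppose that $w'=w\phi$, $w(0)=e$, where $\phi(t)\in\cI$ and
$B\int\|\phi\|\leq\frac14$. Then $\Omega=\log w$ satisfies
$$\Omega'=\frac{\ad\Omega}{1-\exp(-\ad\Omega)}\,\phi
=\phi+\sum_{i\geq1}b_i(\ad\Omega)^i\phi,\qquad|b_i|\leq2^{-i}.$$
As long as $B\|\Omega\|\leq1$, we have
$\|\Omega'-\phi\|\leq B\|\Omega\|\,\|\phi\|$, and so
$\|\Omega(t)\|\leq2\int_0^t\|\phi\|$. Therefore these bounds persist to the
endpoint, where
\begin{equation}\label{magnus}
\Big\|\log w-\int\phi\Big\|\leq B\Big(\int\|\phi\|\Big)^2 .
\end{equation}

Now put
$$\nu=\frac1{32BD^2},\qquad\tau=\frac\nu{4D\,6^j},\qquad\ep=\frac3\tau .$$
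Fix $z\in N$ with $\ka(z)\leq1$, and let $t=(t_1,\dots,t_D)\in[0,2\nu]^D$. For
$i\leq D$, let $y_i$ be a horizontal curve of length at most $3$ which passes
successively through
$$e,\quad g_i,\quad g_i\exp(-\nu x),\quad
g_i\exp(-\nu x)g_i^{-1}=\exp(-\nu\xi_i).$$
Traverse it in time $\tau$ with speed at most $\ep$, and insert an additional
pause of duration $t_i$ at $g_i$. Let $y_{D+1}$ be a horizontal curve of length
at most $1$ from $e$ to $z$, traversed in the same way without a pause.

The trajectory of (\ref{sys}) with the same control as $y_i$ is $w_iy_i$, where
$w_i'=w_i\Ad_{y_i}x$. Hence the concatenation of the $D+1$ controls leads to a
point $w(t)z$. Here $w(t)$ is the endpoint for the $\cI$-valued control $\phi$
formed by the functions $\Ad_{y_i}x$, the $i$th of which, for $i\leq D$, is
followed by the constant $-\xi_i$ for time $\nu$. By (\ref{cheb}),
$$\Big\|\int\phi-\sum_i(t_i-\nu)\xi_i\Big\|\leq(D+1)\tau6^j\leq\frac\nu2,
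\qquad\int\|\phi\|\leq4D\nu .$$
Since $B(4D\nu)^2=\nu/2$, (\ref{magnus}) gives
$$\log w(t)=\sum_i(t_i-\nu+\rho_i(t))\xi_i,\qquad|\rho_i(t)|\leq\nu,$$
with continuous functions $\rho_i$. By Brouwer's theorem, the map
$t\mapsto(\nu-\rho_i(t))_i$ of the cube $[0,2\nu]^D$ has a fixed point. At this
point $w(t)=e$.

Thus $\gR_\ep(3D\nu)$ contains the unit ball. Since $\ep\geq1$ and
$k/(k-1)\leq2$,
$$\Tc(x)\leq3D\nu\ep^2=13824\cdot576^jD^5\leq2^{19}(4n)^{5j}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem 2]
The first assertion is the continuous form of \cite[Lemmas~1 and~2]{Gi}, and
we use the same symmetry. Put $T=\ka(x)^{k/(k-1)}$, so that $\ka(-Tx)=T$. Take
the control of a horizontal curve of unit speed from $e$ to $\exp(-Tx)$. The
corresponding trajectory $g$ is closed modulo the layers above the $k$th. This
settles the case $k=d$. If $k=d-1$, then $z=g(T)\in\exp\cN_d$. The curve
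$\de_{-1}g(t)$ for even $k$, or $\de_{-1}(z^{-1}g(T-t))$ for odd $k$, is a
trajectory ending at $z^{-1}$. Hence $\Tr(x)\leq2T$.

The upper bound in (\ref{Q}) follows from Lemma~\ref{rough}. For the lower
bound, apply Lemma~\ref{lowret} with
$$r=2,\qquad x=(\ad X_1)^{k-1}X_2,\qquad c=1,\qquad m=\lfloor n/2\rfloor-1.$$
In $\overline N$, the letters $X_1,X_2$ generate a subgroup of step $k$. So
$\exp x$ is an iterated group commutator, a product of $3\cdot2^{k-1}-2$
factors $\exp(\pm X_i)$. For small $\theta$ we therefore have
$\ka(x_\theta)<2^{k+1}$, and $\ka(x_\theta)^{k/(k-1)}<4^{k+1}$. This proves
(\ref{Q}). The remaining assertions follow from Lemma~\ref{discr}.
\end{proof}

To obtain the correct power of $n$ we need two more lemmas. The first is the
composition method of Suzuki \cite{Sz} and Yoshida \cite{Yo}.

\begin{lemma}\label{triple}
Let $N$ be graded of step $d$, let $b\in\cN_q$, and suppose that $\log g-b$
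lies in the layers above the $q$th. Then $\exp b$ is a product of $3^{d-q}$
factors $(\de_\la g)^{\pm1}$, where the numbers $\la$ are positive and have sum
at most $7^{d-q}$.
\end{lemma}
\begin{proof}
Suppose that $\log g-b$ has no components below the layer $i>q$. Put
$\alpha=(2-2^{q/i})^{-1/q}$ and $\beta=2^{1/i}\alpha$. Then
$2\alpha^q-\beta^q=1$ and $2\alpha^i-\beta^i=0$. Hence
$(\de_\alpha g)^2(\de_\beta g)^{-1}$ has the same property with $i+1$ in place
of $i$. Since $2-2^{q/i}\geq1/(q+1)$, we have $\alpha\leq2$ and
$2\alpha+\beta<7$. Repeat this for $i=q+1,\dots,d$.
\end{proof}

\begin{corollary}\label{prod}
In a nilpotent Lie algebra of step at most $d$, let $b$ be a linear combination
of $L$ Lie monomials in elements $v_i$. Then $\exp b$ is a product of at most
$12^dL$ factors $\exp(tv_i)$, $t\in\R$.
\end{corollary}
\begin{proof}
Apply the lemma in $N_{L,d}$ to $g=\exp X_1\cdots\exp X_L$, and substitute the
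$L$ terms of $b$ for the generators. This writes $\exp b$ as a product of at
most $3^dL$ exponentials of multiples of monomials. For a monomial of degree
$q\leq d$, the corresponding group commutator in $N_{q,d}$ has at most
$4^{q-1}$ factors. Applying the lemma to it, we write each of these
exponentials as a product of at most $3^{d-q}4^{q-1}\leq4^d$ factors.
\end{proof}

Consider now finitely many letters $Z,Y_1,\dots,Y_m$ with positive integer
weights, where $Z$ has weight $k$. Let $\cF$ be the free Lie algebra on these
letters modulo the monomials of weight greater than $d$. On its group consider
the system
$$g'=g\Big(Z+\sum u_iY_i\Big),\qquad|u|\leq\ep,$$
and keep the notation $\gR_\ep(T)$. Assign positive {\it prices}
$\zeta,\eta_1,\dots,\eta_m$ to the letters. The price of a monomial is the
product of the prices of its letters. For $b\in\cF$, let $\pr(b)$ be the least
total price of a family of monomials whose span contains $b$. Clearly,
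$$\pr(tb)\leq\pr(b),\qquad\pr(b+b')\leq\pr(b)+\pr(b'),\qquad
\pr([b,b'])\leq\pr(b)\pr(b').$$

\begin{lemma}\label{sparse}
Put $\sigma=\sum\eta_i^2$. Suppose that $\sigma\leq\frac14$ and
$\zeta/(1-2\sigma)\leq\frac12$. Then for all $\ep,T>0$ there is $b\in\cF$ such
that
$$\exp b\in\Int\gR_\ep(T),\qquad\pr(b)\leq\frac\zeta{1-2\sigma},$$
and the weights of all components of $b$ are congruent to $k$ modulo $2$.
\end{lemma}
\begin{proof}
For $\la,\mu>0$, the automorphism $Z\mapsto\la Z$, $Y_i\mapsto\la\mu Y_i$
preserves $\pr$ and the weights, and maps $\gR_\ep(T)$ onto
$\gR_{\mu\ep}(\la T)$. So it suffices to prove the assertion for some $\ep$
and $T$. If no $Y_i$ has weight at most $d$, then $\cF=\R Z$ and we take
$b=Z$. In general we use descending induction on the least weight of the $Y_i$.

Let $\cA$ be the associative algebra without unit generated by the operators
$\ad Y_i$. It is nilpotent. Put $\cV=\cA Z$. Choose a sequence of indices
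$i_1,\dots,i_p$ which contains every sequence of length at most $d$ as a
subsequence, and put
$$\Phi(t)=\exp(t_1\ad Y_{i_1})\cdots\exp(t_p\ad Y_{i_p})Z,
\qquad t\in[-1,1]^p .$$
The mixed partial derivatives of $\Phi$ at zero span $\cV$, so the affine hull
of its image is $Z+\cV$. Let $P$ be the convex hull of the image and $Z'$ the
mean value of $\Phi$ over the cube. An affine function which is nonnegative on
$P$ and vanishes at $Z'$ vanishes on the whole image. Hence $Z'$ is interior to
$P$ in $Z+\cV$.

Odd powers of the $t_i$ have mean zero. Therefore $Z'$ is a linear combination
of the monomials $(\ad Y_{l_1})^2\cdots(\ad Y_{l_q})^2Z$, $q\geq0$, and
$$\pr(Z')\leq\zeta':=\frac\zeta{1-\sigma}\leq\frac12 .$$
For each nonempty word $w=Y_{l_1}\cdots Y_{l_q}$ of weight at most $d-k$ put
$$Y'_w=\ad Y_{l_1}\cdots\ad Y_{l_q}Z' .$$
Since $Z'\in(1+\cA)Z$ and $\cA$ is nilpotent, we have $\cA Z'=\cV$. Thus the
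$Y'_w$ span $\cV$.

Regard $Z'$ and the $Y'_w$ as new letters. Give $Z'$ the weight $k$ and the
price $\zeta'$. Give $Y'_w$ the weight of $w$ plus $k$, and the price
$\zeta'\eta_{l_1}\cdots\eta_{l_q}$. The least weight of a control letter has
increased, and
$$\sigma'\leq\frac{\zeta'^2\sigma}{1-\sigma}\leq\frac\sigma3,\qquad
\frac{\zeta'}{1-2\sigma'}\leq\frac\zeta{(1-\sigma)(1-2\sigma/3)}
\leq\frac\zeta{1-2\sigma}.$$
So the induction hypothesis applies to the algebra $\cF'$ on the new letters.
Choose $\ep'$ so small that $Z'+\sum u_wY'_w\in P$ for $|u|\leq\ep'$. Let
$b'\in\cF'$ be given by the hypothesis for the attainable set $\gR'_{\ep'}(1)$
of the new system.

Evaluation of the new letters does not decrease weights, so it defines a
homomorphism $\psi:\cF'\to\cF$. This homomorphism preserves the parity of
weights and does not increase prices. Hence $b=\psi(b')$ has the required price
and parity. The image of $\psi$ is the subalgebra generated by $\R Z+\cV$. It
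is invariant under all $\ad Y_i$, so it is the ideal $\cI$ generated by $Z$.

Let $\Sigma$ be the union of all the sets $\gR_\ep(T)$. The closed semigroup
$\overline\Sigma$ contains $\exp(tZ)$ for $t\geq0$, and also the subgroup $E$
generated by the groups $\exp(\R Y_i)$. By conjugation and the Lie product
formula, it contains $\exp(tv)$ for all $v\in P$ and $t\geq0$. Consequently,
$$\psi(\gR'_{\ep'}(1))\,E\subseteq\overline\Sigma .$$
The group homomorphism $\psi$ is open onto $\exp\cI$, and the whole group is
the semidirect product of $\exp\cI$ and $E$. Thus
$\exp b\in\Int\overline\Sigma$. By Krener's theorem, $O=\Int\gR_1(t)$ is not
empty. For small $t$, the open set $(\exp b)O^{-1}$ lies in $\overline\Sigma$,
so it contains a point $g\in\Sigma$. Then $gO$ is a neighborhood of $\exp b$
which is contained in some $\gR_\ep(T)$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The lower bounds are Lemmas~\ref{lowcon} and~\ref{lowret}.

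Apply Lemma~\ref{sparse} with $\ep=T=1$ to $n$ letters $Y_i$ of weight $1$ and
price $\eta=(4n)^{-1/2}$, with $\zeta=\eta^k$. Then $\sigma=\frac14$,
$2\zeta\leq\frac12$, and we get $\pr(b)\leq2\eta^k$. By the parity condition,
only monomials of weight at most $k+2s$ are needed for $b$. Each of them has
price at least $\eta^{k+2s}$. Hence $b$ is a linear combination of
$$L\leq2\eta^{-2s}=2(4n)^s$$
monomials. By Corollary~\ref{prod}, $\exp(-b)$ is a product of at most $12^dL$
factors $\exp(tZ)$ and $\exp(tY_i)$.

For $\la>0$, map $\cF$ onto the Lie algebra of $N_{n,d}$ by $Z\mapsto\la x$,
$Y_i\mapsto\la X_i$. The image $p_\la$ of $\exp b$ lies in $\Int\gR_1(\la)$.
Its inverse is a product of at most $12^dL$ factors which tend to $e$ as
$\la\to0$. Each factor belongs to the subgroup generated by $X_1,\dots,X_r$ and
one more letter. This subgroup is a copy of $N_{r+1,d}$, and its Lie algebra
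contains the drift. Let $T_0$ be the value of $\Tc(x)$ in $N_{r+1,d}$. If
$T>T_0$ and $\la$ is small, then each factor belongs to $\gR_1(T)$. Hence
$e=p_\la^{-1}p_\la$ is interior to $\gR_1(12^dLT+\la)$, and
$$\Tc(x)\leq2\cdot12^d(4n)^s\,T_0 .$$
Let $\ka_0$ be the value of $\ka(x)$ in $N_{r,k}$. Lift a shortest curve to
$N_{r+1,d}$ and apply Lemma~\ref{triple} to its endpoint. This gives
$\ka(x)\leq7^{d-k}\ka_0$ in $N_{r+1,d}$. By Lemma~\ref{rough},
$$T_0\leq2^{19}(4r+4)^{5(d-k)}\big(7^{d-k}\ka_0\big)^{\frac k{k-1}} .$$
Since $d\leq k+2s+1$, this proves (\ref{main}).

For the upper bound in (\ref{main2}) it suffices to show that $\Tc$ is upper
semicontinuous on $\cN_k$ at $x$. Let $T>\Tc(x)$. Choose a map (\ref{kren})
which is a local diffeomorphism at a point $t^0$. We may take $\sum t^0_i$ so
small that the inverse of its value at $t^0$ lies in $\gR_1(T)$. Append a fixed
control leading to this inverse. We obtain a local diffeomorphism which takes
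$t^0$ to $e$. Replacing the drift $x$ by a nearby $y$ changes this map little
in the $C^1$ norm, so its image still contains a neighborhood of $e$. As
$\sum t_i^0$ is arbitrarily small, $\limsup_{y\to x}\Tc(y)\leq T$.
\end{proof}

\section{Attainable sets in the case of two generators}
In this section $N=N_{2,d}$ and $x=[X_1,X_2]$, so $s=\lfloor d/2\rfloor-1$.
There are no spare generators, and we use a complex structure instead.

\begin{proof}[Proof of Theorem 3]
Polynomials are now complex valued. Write the control as $u=u_1+iu_2$, and put
$$\partial=\tfrac12(X_1-iX_2),\qquad\bar\partial=\tfrac12(X_1+iX_2),\qquad
J=J_1+iJ_2 .$$
For $q\in\cP_{d-1}$, (\ref{J}) gives $\partial Jq=q$, $\bar\partial Jq=0$ and
$xJq=2i\bar\partial q$. Hence $(Jq)'=uq+2i\bar\partial q$ along the curve.
Since the curve is closed,
\begin{equation}\label{parts}
\int_0^Tuq\,dt=-2i\int_0^T\bar\partial q\,dt,\qquad q\in\cP_{d-1}.
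\end{equation}

Suppose that $h\in\cP_s$ vanishes on the curve. Taking
$q=h\,\overline{\bar\partial h}$ in (\ref{parts}), we see that $\bar\partial h$
vanishes on it. The same argument for $\bar h$ shows that $\partial h$ does
too. By Subsection~2.4, no nonzero element of $\cP_s$ vanishes on the curve.

Let $H=\mathbb C+J\cP_{s-1}$, where $\cP_{-1}=0$. This space has dimension
$M=2^s$ and is annihilated by $\bar\partial$. For $h\in H$ put $f=Jh$. Then
$f'=uh$ along the curve, and $f(0)=f(T)=0$. The polynomial $q=h\bar f$ has
degree at most $2s+1\leq d-1$, and $\bar\partial q=|h|^2$. So (\ref{parts})
becomes
\begin{equation}\label{area}
\int_0^T\bar f\,df=-2i\|h\|^2,
\end{equation}
where the norm is that of $L^2[0,T]$.

Fix $\gamma>0$. Introduce the parameter $\tau(t)=\int_0^t(|u|^2+\gamma)$, and
put $\ell=\tau(T)$. Then
$$\int_0^\ell\Big|\frac{df}{d\tau}\Big|^2d\tau
=\int_0^T\frac{|u|^2|h|^2}{|u|^2+\gamma}\,dt\leq\|h\|^2 .$$
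Expand $f=\sum_{l\in\mathbb Z}c_l\exp(-2\pi il\tau/\ell)$. The last inequality
and (\ref{area}) read
$$\frac{4\pi^2}\ell\sum l^2|c_l|^2\leq\|h\|^2=\pi\sum l|c_l|^2 .$$
The coefficients depend linearly on $h$, so there is a nonzero $h\in H$ with
$c_1=\dots=c_{M-1}=0$. All other integers $l$ satisfy $l\leq l^2/M$. Hence
$\|h\|^2\leq\ell\|h\|^2/(4\pi M)$. Since $\|h\|\neq0$, we get
$\ell\geq4\pi M=2\pi\cdot2^{\lfloor d/2\rfloor}$. It remains to let
$\gamma\to0$.
\end{proof}

We conclude with an application to cones, the setting of \cite{Gi}. Extend the
scalar product to $\cN$ so that the layers are orthogonal. In the Lie algebra
of $G=\R\times N$ consider the Lorentzian cone
$$C=\{(\alpha,\beta x+w):\ \alpha,\beta\geq0,\ w\perp x,\
|w|^2\leq\alpha\beta\}.$$
It touches the hyperplane $\cN$ along the ray through $x$, with degree of
contact $2$. Its attainable set $\gR(C)$ is the closed semigroup generated by
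$\exp C$. Put
$$\tau_d=\inf\{\tau:\ [\tau,\infty)\times N\subseteq\gR(C)\}.$$

\begin{corollary}
There is an absolute constant $A_0$ such that
$2\pi\cdot2^{\lfloor d/2\rfloor}\leq\tau_d\leq A_0^d$ for all $d\geq2$.
\end{corollary}
\begin{proof}
The cone contains $(1,0)$, and it contains $(\ep^2,x+u)$ for $u\in\cN_1$,
$|u|\leq\ep$. Hence $\gR(C)$ includes $[\ep^2T,\infty)\times\gR_\ep(T)$. If
$T>\Tc(x)$, then the sets $\gR_{1/\la}(\la^2T)=\de_\la\gR_1(T)$ cover $N$. Thus
$\tau_d\leq\Tc(x)$, and the upper bound follows from Lemmas~\ref{rough}
and~\ref{triple}.

Let $\tau>\tau_d$ and $\la>0$. The point $p=(\tau,\exp(-\la x))$ is interior to
$\gR(C)$. The semigroup $\Sigma$ generated by $\exp(\Int C)$ is open, and is
dense in $\gR(C)$. Therefore $p\Sigma^{-1}$ meets $\Sigma$, and $p\in\Sigma$.
In each factor of $p$ we have $\beta>0$. Using $\beta$ as the time, we obtain a
solution of
$$g'=g(x+w),\qquad w\perp x,\qquad\int|w|^2\,dt\leq\tau,$$
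which ends at $\exp(-\la x)$. Prolong it with $w=0$ to a closed curve, of
duration $T\geq\la$. Apply $\de_{T^{-1/2}}$ and rescale the time to $[0,1]$.
The drift is unchanged. For the component $w_i$ of $w$ in $\cN_i$, the integral
$\int|w_i|^2dt$ is multiplied by $T^{1-i}$. A weak limit as $\la\to\infty$ is
therefore a closed solution with a horizontal control $u$ such that
$\int|u|^2dt\leq\tau$. Now Theorem~3 gives the lower bound.
\end{proof}

\end{document}
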